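\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{A proof through finite games of the value theorem\\
for differential games with asymmetric information\\
and without Isaacs' condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study a zero-sum differential game in which each player has one of finitely many private types, the two types being independent. The control sets are compact, and the dynamics and terminal payoffs are bounded, continuous and Lipschitz in the state. Isaacs' condition is not assumed. Buckdahn, Quincampoix, Rainer and Xu proved that the upper and lower values in random strategies along a common time partition converge, as the mesh vanishes, to the unique dual solution of a Hamilton--Jacobi--Isaacs equation.

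We give a short, self-contained proof of their theorem. The existence of the limit value follows from the minimax theorem and one coupling estimate, with no dynamic programming and no partial differential equation. The limit is then identified by an argument on finite games. The proof also shows that the convergence is uniform on the whole space, with an error at most a constant times the square root of the mesh.

\vspace{0.2in}\textbf{Key words.} zero-sum differential game; asymmetric information; Isaacs' condition; minimax theorem; extremal shift; dual solution

\section{Introduction}

Two players steer the system
\[
\frac{dX_s}{ds}=f(X_s,u_s,v_s),\qquad s\in[t,T],
\]
through controls $u$ and $v$ with values in compact metric spaces $U$ and $V$. The map $f$ is bounded, continuous, and Lipschitz in the state uniformly in the controls. At time $T$, Player 1 pays Player 2 one of the amounts $g_{ij}(X_T)$, $1\le i\le I$, $1\le j\le J$, where each $g_{ij}$ is bounded and Lipschitz. The rules are the following.

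\smallskip
\noindent- The types $i$ and $j$ are drawn independently, with commonly known laws $p$ and $q$.

\noindent- Player 1 learns only $i$, and Player 2 learns only $j$.

\noindent- A time partition $\pi$ is given. At the start of each of its intervals, each player picks his control for that interval, possibly at random, knowing the earlier controls of his opponent.

\medskip
This information structure comes from the repeated games of Aumann and Maschler \cite{am}. For differential games with complete information, Evans and Souganidis \cite{es} described the value as the viscosity solution of a Hamilton--Jacobi--Isaacs (HJI) equation. Cardaliaguet \cite{c07} treated private types under Isaacs' condition, by means of dual solutions, a notion related to the duality of De Meyer \cite{dm}. Oliu-Barton \cite{ob} extended his result to correlated types.

When Isaacs' condition fails, a value can be recovered by mixing the controls; see Krasovskii and Subbotin \cite{ks}, Buckdahn, Li and Quincampoix \cite{blq}, and Sorin \cite{s18}. For the game above, Buckdahn, Quincampoix, Rainer and Xu \cite[Theorem 6.1]{bqrx} proved that the lower and upper values $V^\pi$ and $W^\pi$ converge locally uniformly, as the mesh $|\pi|$ tends to zero, to the unique dual solution of
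\begin{equation}\label{hji}
\left\{
\begin{array}{ll}
\partial_t w+H(x,Dw)=0 & \text{in }[0,T)\times\R^d,\\[2pt]
w(T,x,p,q)=\sum_{i,j}p_iq_jg_{ij}(x), &
\end{array}\right.
\end{equation}
where
\[
H(x,\xi)=\min_{\mu\in\PP(U)}\max_{\nu\in\PP(V)}\int_{U\times V} f(x,u,v)\cdot\xi\ \mu(du)\nu(dv)
\]
and $\PP(\cdot)$ is the set of Borel probability measures. A variant with other strategies is studied in \cite{ll}.

The proof in \cite{bqrx} follows the plan of \cite{c07} and works on $V^\pi$ and $W^\pi$ themselves. Three separate constructions of random strategies give their regularity in time, their convexity and concavity, and a subdynamic programming principle for their conjugates. One then extracts convergent subsequences, obtains viscosity inequalities in the limit, and quotes the comparison principle of \cite{c07}. The existence of the value appears only at this last step.

\medskip
Here we start instead from a finite game, which has a value by the minimax theorem. While playing the real game, Player 1 simulates the finite game and uses an optimal strategy in it. He chooses his real control, and the moves of his simulated opponent, so as to keep the two trajectories close. The rule for doing this looks only at the two positions, and not at his type or his strategy. Hence the real opponent, seen through this rule, is a legitimate opponent in the finite game, and what Player 1 guarantees there he nearly guarantees in the real game. The same holds for Player 2. This single construction proves that $V^\pi$ and $W^\pi$ have a common limit $\V$, and that both are within $C\sqrt{|\pi|}$ of it.

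We thus need no regularity, convexity or dynamic programming for $V^\pi$ and $W^\pi$, and no extraction of subsequences. The properties of $\V$ are read off the finite games, where optimal strategies exist and no question of measurability arises. Apart from textbook analysis, the only result we quote is the minimax theorem.

Several ingredients are borrowed. The rule that keeps two trajectories close is the extremal shift of Krasovskii and Subbotin, from their method of control with a guide \cite{ks}. Maldonado L\'opez and Oliu-Barton \cite{mo} used it to prove the existence of the value, with a square-root error, under complete information and Isaacs' condition. Averboukh \cite{av} used it with a different game serving as the model. Discretising in order to apply a minimax theorem is a device used by Cardaliaguet and Souqui\`ere \cite{cs} in a game with a blind player. The point added here is that the extremal shift translates strategies without reference to the types (Lemma \ref{coupling}). The identification of the limit uses the ideas of \cite{dm,c07}. In particular the comparison principle is Cardaliaguet's, and we include its proof.

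Section 2 fixes the model and Section 3 introduces the finite games. Section 4 contains the coupling and the convergence of the values. Section 5 gives the viscosity inequalities, and Section 6 gives uniqueness and the main theorem. Section 7 records two extensions.

\section{Setting of the game}

The model is that of \cite{bqrx}. The spaces $U$ and $V$ are compact and metric, and $f:\R^d\times U\times V\to\R^d$ is continuous. There are constants $M$ and $L$ such that all the maps $f(\cdot,u,v)$ and $g_{ij}:\R^d\to\R$ are bounded by $M$ and $L$-Lipschitz. We write $\Delta(S)$ for the simplex of probabilities on a finite set $S$, and $\Delta(I)$ when $S=\{1,\dots,I\}$.

Let $\mathcal U_{t,T}$ and $\mathcal V_{t,T}$ be the sets of measurable maps from $[t,T]$ to $U$ and to $V$, modulo equality a.e., with the topology of $L^1$-convergence. A pair $(u,v)$ of such controls determines a trajectory $X^{t,x,u,v}$ starting from $x$ at time $t$. It depends continuously on $(u,v)$, by Gronwall's lemma and dominated convergence.

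Let $\pi$ be a partition of $[0,T]$ and let $t<T$. Put $s_0=t$, and let $s_1<\dots<s_n=T$ be the points of $\pi$ after $t$. We call $[s_l,s_{l+1})$ \emph{stage} $l$. The players randomise by means of independent variables $\zeta_{1,l},\zeta_{2,l}$, $0\le l<n$, uniform on $[0,1]$ and defined on a probability space $\Omega$.

\begin{definition}
(Random strategies along $\pi$) A random non-anticipative strategy with delay for Player 1 is a map $\alpha:\Omega\times\mathcal V_{t,T}\to\mathcal U_{t,T}$ such that, for each $l$, the restriction of $\alpha(\omega,v)$ to stage $l$ is a Borel function of $\zeta_{1,0}(\omega),\dots,\zeta_{1,l}(\omega)$ and of $v|_{[t,s_l)}$. These strategies form the set $\mathcal A_r^\pi(t,T)$. The set $\mathcal B_r^\pi(t,T)$ for Player 2 is defined likewise, with the variables $\zeta_{2,l}$.
\end{definition}

For each $\omega$, the equations $u=\alpha(\omega,v)$ and $v=\beta(\omega,u)$ determine $(u,v)$ one stage after another, measurably in $\omega$. Let $X^{t,x,\alpha,\beta}$ be the resulting trajectory.

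\begin{definition}
(Value functions) For $\hat\alpha=(\alpha_i)\in\mathcal A_r^\pi(t,T)^I$, $\hat\beta=(\beta_j)\in\mathcal B_r^\pi(t,T)^J$ and $(p,q)\in\Delta(I)\times\Delta(J)$, let
\[
\mathcal J(t,x,\hat\alpha,\hat\beta,p,q)=\sum_{i,j}p_iq_j\,E\big[g_{ij}(X_T^{t,x,\alpha_i,\beta_j})\big].
\]
The upper and lower values along $\pi$ are
\[
W^\pi(t,x,p,q)=\inf_{\hat\alpha}\sup_{\hat\beta}\mathcal J,\qquad
V^\pi(t,x,p,q)=\sup_{\hat\beta}\inf_{\hat\alpha}\mathcal J .
\]
At $t=T$ both equal $\sum_{i,j}p_iq_jg_{ij}(x)$.
\end{definition}

Clearly $V^\pi\le W^\pi$. Exchanging the players and changing the sign of the payoffs gives a game of the same kind, with lower value $-W^\pi$ and upper value $-V^\pi$. Arguments ``by symmetry'' refer to this operation.

We use the minimax theorem in the following form \cite{sion}: \emph{a real function on the product of two nonempty compact convex subsets of Hausdorff topological vector spaces has a saddle point if it is continuous and affine in each variable separately.}

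Write $f(x,\mu,\nu)=\int f(x,u,v)\mu(du)\nu(dv)$, and identify points with Dirac masses. This extension of $f$ is still bounded by $M$ and $L$-Lipschitz in $x$. The minimax theorem, for the weak topology, shows that $(\mu,\nu)\mapsto f(x,\mu,\nu)\cdot\xi$ has a saddle point, with value $H(x,\xi)$. We also note that
\begin{equation}\label{Hlip}
|H(x,\xi')-H(y,\xi)|\le L|x-y|\,|\xi|+M|\xi'-\xi| .
\end{equation}

\section{Finite games and their conjugates}

A finite game is given by a triple $\Gamma=(\rho,A,B)$, where $\rho$ is a partition of $[0,T]$ and $A\subset\PP(U)$, $B\subset\PP(V)$ are finite and nonempty. Starting from $(t,x)$, it is played as follows. At time $t$ and at each point of $\rho$ in $(t,T)$, the players simultaneously choose moves in $A$ and $B$. The moves are announced, and kept until the next point of $\rho$. The resulting step functions $\mu(\cdot),\nu(\cdot)$ drive the deterministic equation
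\[
\frac{dY_s}{ds}=f(Y_s,\mu(s),\nu(s)),\qquad Y_t=x,
\]
whose solution is denoted by $Y^{t,x,\mu(\cdot),\nu(\cdot)}$.

A pure strategy gives each move of a player as a function of the earlier moves of his opponent. The sets $\mathcal S_1,\mathcal S_2$ of pure strategies are finite (and are singletons if $t=T$). A pair $(a,b)\in\mathcal S_1\times\mathcal S_2$ determines a trajectory $Y^{t,x,a,b}$. The players choose one lottery for each type: $\sigma\in\Delta(\mathcal S_1)^I$ and $\tau\in\Delta(\mathcal S_2)^J$. Let
\[
G_i(a,\tau)=\sum_{j,b}q_j\tau_j(b)\,g_{ij}(Y_T^{t,x,a,b})
\]
be the cost of $a$ for type $i$. By the minimax theorem, the game has a value
\begin{equation}\label{finite}
\V^\Gamma(t,x,p,q)=\min_\sigma\max_\tau\sum_{i,a}p_i\sigma_i(a)G_i(a,\tau)
=\max_\tau\sum_ip_i\min_aG_i(a,\tau).
\end{equation}

For a function $w(t,x,p,q)$, continuous in $(p,q)$, and for $\hat p\in\R^I$, $\hat q\in\R^J$, set
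\begin{align*}
\underline w(t,x,\hat p,q)&=\min_{p\in\Delta(I)}\{w(t,x,p,q)-\hat p\cdot p\},\\
\overline w(t,x,p,\hat q)&=\max_{q\in\Delta(J)}\{w(t,x,p,q)-\hat q\cdot q\}.
\end{align*}
The Fenchel conjugates used in \cite{c07,bqrx} are $w^*=-\underline w$ and $w^\#=-\overline w$. Recall that a convex Lipschitz function on a simplex has a subgradient at every point, boundary included, because it extends to a finite convex function on the whole space.

\begin{lemma}\label{basic}
The function $\V^\Gamma$ is convex in $p$, concave in $q$, and Lipschitz in $(x,p,q)$ uniformly in $t$ and $\Gamma$. Moreover,
\begin{equation}\label{dual}
\underline\V^\Gamma(t,x,\hat p,q)=\max_\tau\min_{i,a}\{G_i(a,\tau)-\hat p_i\}.
\end{equation}
\end{lemma}

\paragraph{Proof}
For fixed $(\sigma,\tau)$, the payoff is $Le^{LT}$-Lipschitz in $x$, and $M$-Lipschitz in $(p,q)$ for the $\ell^1$ norm. So is the value. The last expression in \eqref{finite} is a maximum of linear functions of $p$, hence convex. Concavity in $q$ follows by symmetry.

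As $p$ and $\sigma$ vary, $\lambda(i,a)=p_i\sigma_i(a)$ runs over all probabilities on $\{1,\dots,I\}\times\mathcal S_1$. The left side of \eqref{dual} is therefore $\min_\lambda\max_\tau\sum_{i,a}\lambda(i,a)(G_i(a,\tau)-\hat p_i)$. Exchanging the minimum and the maximum gives \eqref{dual}. $\Box$

\medskip
We order the triples $\Gamma$ by componentwise inclusion. Any two are contained in a third, so limits along $\Gamma$ make sense. A statement holds \emph{for all large $\Gamma$} if it holds for every $\Gamma$ containing some fixed $\Gamma_0$.

\section{The coupling and the limit value}

We first choose the rule that will keep two trajectories together.

\begin{lemma}\label{shift}
(Extremal shift) Let $\varepsilon>0$. There is a map $e:\R^d\times\R^d\to\PP(U)\times\PP(V)$, with Borel level sets and finitely many values on each bounded set, such that $(\bar\mu,\bar\nu)=e(x,y)$ satisfies
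\begin{equation}\label{aim}
(x-y)\cdot\big(f(x,\bar\mu,\nu)-f(y,\mu,\bar\nu)\big)\le L|x-y|^2+\varepsilon
\end{equation}
for all $\mu\in\PP(U)$ and $\nu\in\PP(V)$.
\end{lemma}

\paragraph{Proof}
Given $(x,y)$, take a saddle point $(\bar\mu,\bar\nu)$ for $H(x,x-y)$. Then
\[
(x-y)\cdot f(x,\bar\mu,\nu)\le(x-y)\cdot f(x,\mu,\bar\nu)\le(x-y)\cdot f(y,\mu,\bar\nu)+L|x-y|^2 .
\]
Both sides of \eqref{aim} are continuous in $(x,y)$, uniformly in $(\mu,\nu)$. So the same pair satisfies \eqref{aim} on an open neighbourhood of $(x,y)$. Cover $\R^{2d}$ by a sequence of such neighbourhoods, and assign to each point the pair of the first one containing it. A bounded set is covered by finitely many terms of the sequence. $\Box$

\medskip
The next lemma is the heart of the proof. The types play no part in it. What matters is that $\alpha^a$ does not depend on $\beta$, and that $b^\beta$ does not depend on $a$.

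\begin{lemma}\label{coupling}
(Coupling) Fix $\pi$ and $R>0$. The following holds for all large $\Gamma$, simultaneously for all $t<T$ and $|x|\le R$. One can assign to each $a\in\mathcal S_1$ a strategy $\alpha^a\in\mathcal A^\pi_r(t,T)$ which does not use $\zeta_{1,0}$, and to each $\beta\in\mathcal B^\pi_r(t,T)$ an $\mathcal S_2$-valued random variable $b^\beta$, so that
\[
E\big|X_T^{t,x,\alpha^a,\beta}-Y_T^{t,x,a,b^\beta}\big|^2\le C_0|\pi|\qquad\text{for all $a$ and $\beta$.}
\]
The constant $C_0$ depends only on $M$, $L$ and $T$.
\end{lemma}

\paragraph{Proof}
Take $e$ from Lemma \ref{shift} with $\varepsilon=|\pi|$. All trajectories stay in the ball of radius $R+MT$, so only finitely many values $(\bar\mu,\bar\nu)$ of $e$ occur. We require that $B$ contain all these $\bar\nu$ and that $\rho\supset\pi$. For each of these $\bar\mu$, fix a Borel map $\chi_{\bar\mu}:[0,1]\to U$ carrying Lebesgue measure to $\bar\mu$.

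\smallskip
Step 1. \emph{The strategies.} Consider a device with two inputs: a control $v$ of Player 2 in the real game, and moves $\mu(\cdot)$ of Player 1 in $\Gamma$. Its outputs are a control $u$ of Player 1 in the real game, and moves $\nu(\cdot)$ of Player 2 in $\Gamma$. With $X=X^{t,x,u,v}$ and $Y=Y^{t,x,\mu(\cdot),\nu(\cdot)}$, the outputs on stage $l$ are defined inductively by
\begin{equation}\label{device}
(\bar\mu_l,\bar\nu_l)=e(X_{s_l},Y_{s_l}),\qquad u_s=\chi_{\bar\mu_l}(\zeta_{1,l}),\qquad \nu(s)=\bar\nu_l .
\end{equation}
On stage $0$ we make an exception and let $u$ be a fixed point of $U$, which leaves $\zeta_{1,0}$ unused. The outputs on stage $l$ are Borel functions of $\zeta_{1,1},\dots,\zeta_{1,l}$ and of the inputs before $s_l$. We may therefore impose either or both of the feedback relations
\[
\text{(a)}\quad\mu(\cdot)=a(\nu(\cdot)),\qquad\qquad\text{(b)}\quad v=\beta(\omega,u),
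\]
and solve stage by stage, uniquely and measurably.

Imposing (a) alone leaves a map $(\omega,v)\mapsto u$. It belongs to $\mathcal A^\pi_r(t,T)$, and we call it $\alpha^a$.

Imposing (b) alone leaves, for each $\omega$, a map $\mu(\cdot)\mapsto\nu(\cdot)$. Its moves lie in $B$, change only at points of $\pi\subset\rho$, and depend only on earlier moves of Player 1. It is thus an element of $\mathcal S_2$, and we call it $b^\beta(\omega)$.

If both relations are imposed, then also $u=\alpha^a(\omega,v)$ and $\nu(\cdot)=b^\beta(\omega)(\mu(\cdot))$. Hence $X=X^{t,x,\alpha^a,\beta}$ and $Y=Y^{t,x,a,b^\beta}$.

\smallskip
Step 2. \emph{The estimate.} Impose both relations, and put $D_l=X_{s_l}-Y_{s_l}$ and $h_l=s_{l+1}-s_l$. Expand $|D_{l+1}|^2$ and freeze the positions at time $s_l$. Since $|D_l|\le2MT$, we get, with $c=4M^2(1+LT)$,
\[
|D_{l+1}|^2\le|D_l|^2+2\int_{s_l}^{s_{l+1}}D_l\cdot\big(f(X_{s_l},u_s,v_s)-f(Y_{s_l},\mu(s),\bar\nu_l)\big)\,ds+c\,h_l^2 .
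\]
For $l=0$ the integral vanishes, because $D_0=0$. Let $l\ge1$. The quantities $X_{s_l}$, $Y_{s_l}$, $\bar\mu_l$, $\bar\nu_l$ do not involve $\zeta_{1,l}$. Neither does $\mu(\cdot)$ on stage $l$, which is determined by $\bar\nu_0,\dots,\bar\nu_l$. Neither does $v$ on stage $l$, by the delay of $\beta$. Integrating in $\zeta_{1,l}$ alone therefore replaces $u_s$ by $\bar\mu_l$ and changes nothing else on the right side. Now \eqref{aim} gives
\[
E|D_{l+1}|^2\le(1+2Lh_l)\,E|D_l|^2+(2+c)|\pi|h_l .
\]
By induction, $E|D_n|^2\le(2+c)Te^{2LT}|\pi|$. $\Box$

\begin{proposition}\label{limit}
(Existence of the limit value) The functions $\V^\Gamma$ converge along $\Gamma$, uniformly on compact sets, to a function $\V$. With $C=L\sqrt{C_0}$, every partition $\pi$ satisfies
\begin{equation}\label{rate}
\V-C\sqrt{|\pi|}\le V^\pi\le W^\pi\le\V+C\sqrt{|\pi|}
\end{equation}
on $[0,T]\times\R^d\times\Delta(I)\times\Delta(J)$.
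\end{proposition}

\paragraph{Proof}
Fix $\pi$ and $R$, and take $\Gamma,t,x$ as in Lemma \ref{coupling}. Let $\sigma$ be optimal in \eqref{finite}. Define $\alpha_i\in\mathcal A_r^\pi(t,T)$ as follows: use $\zeta_{1,0}$ to draw $a$ with law $\sigma_i$, and play $\alpha^a$. Given any $\hat\beta$, let $\tau_j$ be the law of $b^{\beta_j}$. Neither $\alpha^a$ nor $\beta_j$ uses $\zeta_{1,0}$, so
\begin{align*}
\mathcal J(t,x,\hat\alpha,\hat\beta,p,q)
&=\sum_{i,j,a}p_iq_j\sigma_i(a)\,E\big[g_{ij}(X_T^{t,x,\alpha^a,\beta_j})\big]\\
&\le\sum_{i,a}p_i\sigma_i(a)G_i(a,\tau)+C\sqrt{|\pi|}
\ \le\ \V^\Gamma(t,x,p,q)+C\sqrt{|\pi|}.
\end{align*}
This bounds $W^\pi$ from above, and symmetry bounds $V^\pi$ from below. For all large $\Gamma$ we obtain
\begin{equation}\label{sandwich}
\V^\Gamma-C\sqrt{|\pi|}\le V^\pi\le W^\pi\le\V^\Gamma+C\sqrt{|\pi|}\qquad\text{on }\{|x|\le R\},
\end{equation}
the case $t=T$ being trivial. In particular, $|\V^\Gamma-\V^{\Gamma'}|\le2C\sqrt{|\pi|}$ on this set for all large $\Gamma$ and $\Gamma'$. Since $\pi$ and $R$ are arbitrary, Cauchy's criterion gives the limit $\V$. Passing to the limit in \eqref{sandwich} gives \eqref{rate}, as $C$ does not depend on $R$. $\Box$

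\medskip
The function $\V$ satisfies the terminal condition in \eqref{hji}. By Lemma \ref{basic}, it is convex in $p$, concave in $q$, and Lipschitz in $(x,p,q)$ uniformly in $t$. It remains to identify it.

\section{Viscosity inequalities for the dual game}

A continuous function $\phi(t,x)$ is a viscosity \emph{supersolution} of
\begin{equation}\label{hj}
\partial_t\phi+H(x,D\phi)=0
\end{equation}
if, for every $\varphi$ of class $C^1$, we have $\partial_t\varphi+H(x,D\varphi)\le0$ at each local minimum point of $\phi-\varphi$ with $t<T$. It is a \emph{subsolution} if the reverse inequality holds at each such local maximum point.

\begin{lemma}\label{dpp}
(Subdynamic programming) For $t<s\le T$, $\nu\in\PP(V)$ and all $x,\hat p,q$,
\begin{equation}\label{sub}
\underline\V(t,x,\hat p,q)\ge\inf_{\mu(\cdot)}\underline\V\big(s,Y_s^{t,x,\mu(\cdot),\nu},\hat p,q\big),
\end{equation}
where $\mu(\cdot)$ ranges over the $\PP(U)$-valued step functions.
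\end{lemma}

\paragraph{Proof}
By locally uniform convergence, it is enough to prove \eqref{sub} for $\V^\Gamma$ when $s\in\rho$ and $\nu\in B$. If Player 2 plays $\nu$ until time $s$, then $Y_s$ lies in a finite set. For each $y$ in this set, let $\tau^y$ attain the maximum in \eqref{dual} at $(s,y)$. Define $\tau$ as follows: type $j$ draws a pure strategy $b^y$ with law $\tau_j^y$ for each $y$, plays $\nu$ until $s$, and then follows $b^{Y_s}$.

Against $\tau$, a pure strategy $a$ leads to a point $y$ at time $s$ and to a pure strategy for the rest of the game. Neither depends on $j$ or on the draws. Hence $G_i(a,\tau)-\hat p_i\ge\underline\V^\Gamma(s,y,\hat p,q)$ for every $i$, and \eqref{dual} at $(t,x)$ gives the claim. $\Box$

\begin{proposition}\label{visc}
The function $\V$ is Lipschitz in all its variables. For all $(\hat p,q)$ and $(p,\hat q)$, the function $\underline\V(\cdot,\cdot,\hat p,q)$ is a supersolution of \eqref{hj}, and $\overline\V(\cdot,\cdot,p,\hat q)$ is a subsolution.
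\end{proposition}

\paragraph{Proof}
Let $t<s$, and let $\hat p$ be a subgradient of $\V(s,x,\cdot,q)$ at $p$. The function $\underline\V$ is $Le^{LT}$-Lipschitz in $x$, and $|Y_s-x|\le M(s-t)$. With $c'=MLe^{LT}$, inequality \eqref{sub} therefore gives
\begin{align*}
\V(t,x,p,q)&\ge\hat p\cdot p+\underline\V(t,x,\hat p,q)\\
&\ge\hat p\cdot p+\underline\V(s,x,\hat p,q)-c'(s-t)=\V(s,x,p,q)-c'(s-t).
\end{align*}
By symmetry, $\V(t,x,p,q)\le\V(s,x,p,q)+c'(s-t)$. So $\V$ is Lipschitz.

Now let $(\hat p,q)$ be arbitrary, and let $\underline\V(\cdot,\cdot,\hat p,q)-\varphi$ have a local minimum at $(t,x)$, with $t<T$. For any $\nu\in\PP(V)$, as $s\downarrow t$, inequality \eqref{sub} yields
\begin{align*}
0&\ge\inf_{\mu(\cdot)}\big\{\varphi(s,Y_s^{t,x,\mu(\cdot),\nu})-\varphi(t,x)\big\}\\
&\ge(s-t)\Big(\partial_t\varphi(t,x)+\min_{\mu\in\PP(U)}f(x,\mu,\nu)\cdot D\varphi(t,x)\Big)-o(s-t).
\end{align*}
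Divide by $s-t$, let $s\downarrow t$, and maximise over $\nu$. This gives $\partial_t\varphi+H(x,D\varphi)\le0$ at $(t,x)$. The statement on $\overline\V$ is symmetric. $\Box$

\section{Characterization of the value}

\begin{definition}\label{defdual}
Let $w:[0,T]\times\R^d\times\Delta(I)\times\Delta(J)\to\R$ be Lipschitz, convex in $p$ and concave in $q$. It is a dual supersolution of \eqref{hji} if every $\underline w(\cdot,\cdot,\hat p,q)$ is a supersolution of \eqref{hj}. It is a dual subsolution if every $\overline w(\cdot,\cdot,p,\hat q)$ is a subsolution of \eqref{hj}. It is a dual solution if it has both properties and satisfies the terminal condition.
\end{definition}

This is the definition of \cite{c07,bqrx} after a change of sign. There, $w^*=-\underline w$ must be a subsolution and $w^\#=-\overline w$ a supersolution for the Hamiltonian $H^*(x,\xi)=-H(x,-\xi)$. Replacing each test function by its opposite shows that the conditions are the same.

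\begin{lemma}\label{comparison}
(Comparison principle, \cite{c07}) Let $w_1$ be a dual subsolution and $w_2$ a dual supersolution. If $w_1\le w_2$ at $t=T$, then $w_1\le w_2$ everywhere.
\end{lemma}

\paragraph{Proof}
Write $z=(t,x)$ and $z'=(s,y)$, and let $K$ be a Lipschitz constant for both functions. The terminal inequality gives
\begin{equation}\label{apriori}
w_1(z,p,q)-w_2(z',p,q)\le2K(T-t)+K|z-z'| .
\end{equation}
Suppose the conclusion fails. By continuity, there is $\eta>0$ such that $w_1-w_2>\eta/t$ at some point with $t>0$. For $\varepsilon>0$ and $t>0$, set
\begin{align*}
\psi(z,z')&=\frac{|z-z'|^2}{2\varepsilon}+\frac\eta t+\varepsilon\sqrt{1+|x|^2},\\
\Phi(z,z',p,q)&=w_1(z,p,q)-w_2(z',p,q)-\psi(z,z').
\end{align*}
By \eqref{apriori}, $\Phi$ attains its maximum, at a point $(z_0,z_0',p_0,q_0)$ with $z_0=(t_0,x_0)$ and $z'_0=(s_0,y_0)$. Comparing with $(z_0,z_0,p_0,q_0)$ gives $|z_0-z_0'|\le2K\varepsilon$. For small $\varepsilon$ the maximum is positive, so \eqref{apriori} gives $\eta/t_0\le2K(T-t_0)+2K^2\varepsilon$. This keeps $t_0$ away from $0$ and $T$ as $\varepsilon\to0$. Hence $t_0,s_0\in(0,T)$ for small $\varepsilon$. Put $(\theta,\xi)=(z_0-z_0')/\varepsilon$.

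Let $\hat p$ be a subgradient of $w_1(z_0,\cdot,q_0)$ at $p_0$. In the identity
\[
w_2(z',p,q_0)-\hat p\cdot p+\psi(z_0,z')=-\Phi(z_0,z',p,q_0)+\big[w_1(z_0,p,q_0)-\hat p\cdot p\big],
\]
both terms on the right are minimal at $(z',p)=(z_0',p_0)$. So $\underline{w_2}(\cdot,\hat p,q_0)+\psi(z_0,\cdot)$ is minimal at $z_0'$, and
\[
\theta+H(y_0,\xi)\le0 .
\]
Likewise, let $\hat q$ be a supergradient of $w_2(z_0',p_0,\cdot)$ at $q_0$. In the identity
\[
w_1(z,p_0,q)-\hat q\cdot q-\psi(z,z_0')=\Phi(z,z_0',p_0,q)+\big[w_2(z_0',p_0,q)-\hat q\cdot q\big],
\]
both terms on the right are maximal at $(z,q)=(z_0,q_0)$. So $\overline{w_1}(\cdot,p_0,\hat q)-\psi(\cdot,z_0')$ is maximal at $z_0$, and
\[
\theta-\frac{\eta}{t_0^2}+H\Big(x_0,\ \xi+\frac{\varepsilon x_0}{\sqrt{1+|x_0|^2}}\Big)\ge0 .
\]
Subtracting the two inequalities and using \eqref{Hlip}, we get
\[
\eta/T^2\le L|x_0-y_0|\,|\xi|+M\varepsilon\le(4LK^2+M)\varepsilon .
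\]
This is false for small $\varepsilon$. $\Box$

\medskip
We arrive at the theorem of Buckdahn, Quincampoix, Rainer and Xu, together with an error bound.

\begin{theorem}\label{main}
(Existence and characterization of the value) Under the assumptions of Section 2, equation \eqref{hji} has exactly one dual solution $\V$. There is a constant $C$, depending only on $M$, $L$ and $T$, such that every partition $\pi$ satisfies
\[
|V^\pi-\V|\le C\sqrt{|\pi|}\qquad\text{and}\qquad|W^\pi-\V|\le C\sqrt{|\pi|}
\]
on $[0,T]\times\R^d\times\Delta(I)\times\Delta(J)$. In particular, whenever $|\pi_n|\to0$, both $V^{\pi_n}$ and $W^{\pi_n}$ converge uniformly to the Lipschitz function $\V$.
\end{theorem}

\paragraph{Proof}
Proposition \ref{limit} gives $\V$ and the estimates. By Lemma \ref{basic} and Proposition \ref{visc}, $\V$ is a dual solution. By Lemma \ref{comparison}, there is no other. $\Box$

\begin{remark}
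Proposition \ref{visc} gives the viscosity inequalities for $0\le t<T$, while Lemma \ref{comparison} uses them only for $0<t<T$. The theorem therefore holds whether or not they are required at $t=0$.
\end{remark}

\section{The cases of unknown dynamics and of correlated types}

Suppose that the dynamics $f_{ij}$ and the initial state $x_{ij}$ also depend on the types, each $f_{ij}$ satisfying the assumptions of Section 2. As observed in \cite[Section 7]{bqrx} and \cite{ob}, one can take the family of all $IJ$ trajectories as the new state. Theorem \ref{main} then applies in $(\R^d)^{IJ}$, with dynamics $(f_{ij}(x_{ij},u,v))_{i,j}$ and payoffs $g_{ij}(x_{ij})$.

The existence of the limit value does not need the types to be independent.

\begin{corollary}
In the game of Section 2, replace the weights $p_iq_j$ by any probability $(r_{ij})$ on $\{1,\dots,I\}\times\{1,\dots,J\}$. Then there is a function $\V(t,x,r)$ for which \eqref{rate} holds for every $\pi$, with the same constant $C$.
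\end{corollary}

\paragraph{Proof}
The payoff of the finite game is still affine in $\sigma$ and in $\tau$, so that game has a saddle point. Lemma \ref{coupling} does not involve the types. The proof of Proposition \ref{limit} thus applies with $r_{ij}$ in place of $p_iq_j$. $\Box$

\end{document}
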